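# HoroPCA on Pure Noise: Phantom Hierarchies via Horospherical Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what HoroPCA, the hyperbolic PCA of Chami, Gu, Nguyen and Ré, outputs when its input has no structure. Euclidean PCA maps Gaussian noise to a Gaussian cloud. We prove that HoroPCA instead produces a hierarchy. On equidistant points, in a wide range of parameters, its first component declares one point to be a root, and every later component splits each cluster into two equal halves. On high-dimensional Gaussian noise of radius $r$, we identify the limit of the output for every positive value of $\kappa=\lim\sinh^2(r)/n$, where $n$ is the sample size. For finite $\kappa$ the limit consists of finitely many point clusters, which form a cube exactly when $\kappa\le\kappa_*\approx1.165$. For $\kappa=\infty$, two components give Wigner's semicircle law, three give a uniform disk, and five give a round 3-sphere.

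## 1 Introduction

Hyperbolic embeddings are used because they represent hierarchies well [2]. HoroPCA [1] reduces their dimension. It selects ideal points one at a time, so as to maximize the variance of the data after a horospherical projection. One of its intended uses is to draw an embedding and read its hierarchy from the picture.

Interpreting such a picture requires a baseline: *what does HoroPCA draw when there is nothing to find?* For Euclidean PCA the answer is simple. On a regular simplex, all directions in its span tie. On standard Gaussian vectors, the normalized scores form a uniformly random orthonormal frame of centered vectors, so the plot is asymptotically Gaussian.

Here, we answer the question for HoroPCA in high dimension:

1. On equidistant points, the first component creates a **root**. When the points are numerous enough, later components create an exact **binary hierarchy** of clusters. When they are very far apart, the planar picture consists of the **zeros of a Hermite polynomial** (Section 4.1).
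2. On Gaussian noise, the output converges to a deterministic **null law**, which maximizes an explicit energy (Section 4.2).
3. The null law is **discrete** at every finite scale. We locate its first phase transition exactly and show that the number of clusters grows without bound (Section 3).

These effects come from the objective itself, since our results concern its global maximizers. We also find that the optimal ideal points can **collide**. In the setting of the binary hierarchy, the maximum defining the second ideal point is not attained at any point distinct from the first.

## 2 Background

We first fix coordinates, then recall HoroPCA and describe two null models.

### 2.1 The Half-Space Model

A point of $\mathbb H^d$ is a pair $(u,h)$ with $u\in\mathbb R^{d-1}$ and $h>0$. Distances are given by
$$d_{\mathbb H}\big((u,h),(u',h')\big)^2=f\Big(\frac{|u-u'|^2+(h-h')^2}{hh'}\Big),\qquad f(z)=4\operatorname{arsinh}^2\frac{\sqrt z}{2}.\tag{1}$$
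We have $\log z\le\sqrt{f(z)}\le\log(z+2)$, and
$$f(z)=\int_2^\infty\log\Big(1+\frac z{\alpha^2}\Big)\,\omega(d\alpha),\qquad\omega(d\alpha)=\frac{4\,d\alpha}{\sqrt{\alpha^2-4}}.\tag{2}$$
Indeed, both sides vanish at $0$ and have derivative $\Delta/\sinh\Delta$ at $z=2\cosh\Delta-2$ (substitute $\alpha=2\cosh(s/2)$). In particular, $f$ is concave and $0<f'\le1$.

### 2.2 Horospherical Projections

In the hyperboloid model, write $x=(x^0,\mathbf x)\in\mathbb R^{1,d}$. Ideal points are null lines. Any $K$ independent ones span a subspace $W$, which cuts out their geodesic hull, called the *spine*. For $K\ge2$, the horospherical projection rotates each point about the spine into a fixed $K$-dimensional half-space [1, Appendix A].

Write $W=\mathbb R(1,w)\oplus V$, where $V\subset\mathbb R^d$, $w\perp V$ and $|w|\le1$. Up to isometry, the projection into the half-space model of $\mathbb H^K$ is
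$$\pi_W(x)=\frac{(\mathbf x_V,1)}{m(x)},\qquad m=\frac{\ell+\sqrt{\ell^2-(1-|w|^2)(1+|\mathbf x_V|^2)}}2,\qquad\ell=x^0-w\cdot\mathbf x.\tag{3}$$
To see this, note that the rotation keeps $\mathbf x_V$ and $t=\ell/\sqrt{1-|w|^2}$, and replaces the $W^\perp$-component by its length $\varrho=\sqrt{t^2-1-|\mathbf x_V|^2}$. The resulting half-space point $(\mathbf x_V,1)/(t+\varrho)$ is a dilate of (3). For $K=1$ we have $|w|=1$, and (3) records the Busemann coordinate $\log\ell$.

**Colliding ideal points.** Formula (3) is continuous on the compact set $\mathcal W_K$ of all $K$-dimensional subspaces containing a null line. We call $W$ *degenerate* if $|w|=1$. For $K\ge2$, these are the limits in which ideal points collide. In a chart with $(1,w)$ at infinity, a degenerate projection is $(u,h)\mapsto(u_V,h)$. Enlarging such a $W$ by one dimension appends one horizontal coordinate, which is either
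$$u\cdot v\quad(v\perp V,\ |v|=1)\qquad\text{or}\qquad|u_{V^\perp}-a|\quad(a\in V^\perp).\tag{4}$$
The first extension is again degenerate. In the second, the spine is the vertical half-space over $a+V$.

**Monotonicity.** Horospherical projections are non-expanding [1, Appendix A]. Hence a projected distance is the distance between two rotation orbits, and it cannot decrease when $W$ is enlarged. Both facts extend to degenerate $W$ by continuity.

### 2.3 HoroPCA and Two Null Models

*HoroPCA* chooses $W_1\subset\dots\subset W_K$, where each $W_j\in\mathcal W_j$ maximizes the sum of squared projected pairwise distances, given $W_{j-1}$. Ties are broken arbitrarily. This is the algorithm of [1], compactified so that maximizers exist. The *joint* variant maximizes over $\mathcal W_K$ in one step.

**Remark 2.1.** For convergent data, a limit of flags that are optimal up to vanishing errors is an exactly optimal flag, because a competitor $W_j+\mathbb Rz$ can be approximated using the same $z$. Our results therefore also describe the limits of near-optimal runs with distinct ideal points.

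We consider two kinds of input.

- **Equidistant points:** $x_0,\dots,x_n\in\mathbb H^d$ with all distances equal to $D$, where $d\ge n\ge2$. We set $T=\cosh D-1$.
- **Gaussian noise:** $x_i=\exp_{\mathbf o}(rg_i/\sqrt d)$ for $1\le i\le n$, where the $g_i$ are independent standard Gaussian vectors. This is the wrapped normal distribution [4]. We set $T=\sinh^2r$.

In both cases, the relevant scale is $T/n$.

## 3 The Null Energy

We now introduce the variational problem that governs the output. As motivation, one linear coordinate of $n$ orthogonal vectors of length $\sqrt T$ has mean square at most $T/n$, and is otherwise arbitrary. Euclidean variance does not depend on how this budget is spent. Hyperbolic variance does, because $f$ is strictly concave.

For a probability measure $\mu$ on $\mathbb R^k$ and $0<\kappa<\infty$, let
$$\mathcal E_\kappa(\mu)=\iint f(\kappa|s-s'|^2)\,d\mu\,d\mu,\qquad\mathcal E_\infty(\mu)=\iint\log|s-s'|^2\,d\mu\,d\mu.$$

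**Definition 3.1.** Let $\nu_0$ be the point mass on $\mathbb R^0$. The *null law* $\nu_k$ maximizes $\mathcal E_\kappa$ among laws on $\mathbb R^k$ whose first $k-1$ coordinates have law $\nu_{k-1}$ and whose last coordinate has second moment at most $1$. The *joint null law* $\bar\nu_k$ maximizes $\mathcal E_\kappa$ subject to $\int|s|^2d\mu\le k$. In particular, $\nu_1=\bar\nu_1$.

### 3.1 Finite Scale

Let $\kappa_*\approx1.165$ be the unique zero in $(0,3/2]$ of
$$\gamma(\kappa)=2\operatorname{arsinh}^2\sqrt\kappa-\sqrt{\frac\kappa{1+\kappa}}\operatorname{arsinh}\sqrt\kappa-4\operatorname{arsinh}^2\frac{\sqrt\kappa}2 .$$

**Theorem 3.2.** *For $0<\kappa<\infty$ and $k\ge1$, the laws $\nu_k$ and $\bar\nu_k$ exist, are unique, and meet their moment constraints with equality. Moreover:*

1. *$\nu_k$ has finite support and is symmetric in its last coordinate.*
2. *$\nu_k$ is uniform on $\{\pm1\}^k$ if and only if $\kappa\le\kappa_*$.*
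3. *For large $\kappa$, $\nu_1$ has at least $c\sqrt\kappa\log\kappa$ atoms, with an absolute constant $c>0$.*
4. *$\bar\nu_k$ is rotation invariant and is carried by finitely many concentric spheres, possibly including the origin. For $k\ge4$ it is uniform on the sphere of radius $\sqrt k$.*

### 3.2 Infinite Scale

For $\kappa=\infty$ the maximizers are known equilibrium measures [11, 12, 13]. They are marginals of one another, so the sequential and joint problems agree.

**Proposition 3.3.** *For $\kappa=\infty$ and $k\le4$, both $\nu_k$ and $\bar\nu_k$ equal the law of the first $k$ coordinates of a uniform point on the sphere of radius $2$ in $\mathbb R^4$.*

For $k=1$ this is the semicircle law $\frac1{2\pi}\sqrt{4-s^2}\,ds$. For $k=2$ it is uniform on a disk. The proofs for this section are in Appendix A.

## 4 HoroPCA on Null Data

### 4.1 Equidistant Points

We begin with $K=1$.

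**Theorem 4.1 (Root).** *There is an absolute constant $D_0$ such that, for $D\ge D_0$ and after relabeling, the first ideal point is the endpoint of the ray from the center of $x_1,\dots,x_n$ through $x_0$. In a suitable chart with this ideal point at infinity,*
$$x_0=(0,H),\qquad x_i=(u_i,1)\quad(1\le i\le n),$$
*where $H\ge T$ and the $u_i$ form a regular simplex of side $\sqrt{2T}$ centered at $0$.*

Thus one point is drawn as a root, with all the others as leaves at a common depth. The next two theorems use this chart and treat $K>1$.

**Theorem 4.2 (Binary hierarchy).** *For every $K\ge2$ there is a constant $D_0(K)$ with the following property. Suppose that $D\ge D_0(K)$, that $\kappa=T/n\le1$, and that $2^{K-1}$ divides $n$. Then HoroPCA maps the root to $(0,H)$ and collapses the leaves, in groups of equal size, onto the points*
$$(\sqrt\kappa\,\varepsilon,\,1),\qquad\varepsilon\in\{\pm1\}^{K-1}.$$
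*Each component after the first halves every group, and every maximizer $W_j$ is degenerate.*

The statement is exact: each cluster has diameter zero. Adjacent clusters are at distance $2\operatorname{arsinh}\sqrt\kappa$, which is about $1.76$ when $\kappa=1$. In the opposite regime, no leaves merge.

**Theorem 4.3 (Hermite zeros).** *Fix $n\ge2$, take $K=2$, and let $D\to\infty$. The horizontal coordinates of the leaves, sorted, centered and divided by $\sqrt T$, converge to the vector of zeros of the $n$-th Hermite polynomial, scaled to unit length.*

The proofs are in Appendix B. Their main difficulty is the nonlinear coordinate in (4), which can have more Euclidean variance than any linear one.

### 4.2 Gaussian Noise

If the sample size and $r$ are fixed and $d\to\infty$, Gaussian noise becomes equidistant, with $\cosh D=\cosh^2r$. After rotating the data and the flag into a fixed dimension, Remark 2.1 transfers Theorems 4.1 and 4.2 to this limit. Our last result lets the sample size grow.

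**Theorem 4.4 (Null law).** *Fix $K\ge2$ and consider Gaussian noise with*
$$n\to\infty,\qquad d/n\to\infty,\qquad r\le n^{1/3},\qquad\kappa_n=T/n\to\kappa\in(0,\infty].$$
*If $\kappa=\infty$, assume $K\le5$. Up to isometry, the output of HoroPCA has the form*
$$\pi(x_i)=h_i\,(\sqrt{\kappa_n}\,s_i,\,1),\qquad s_i\in\mathbb R^{K-1},\ h_i>0,$$
*and the empirical law of $(s_i,h_i)$ converges weakly in probability to $\nu_{K-1}\otimes\delta_1$. For the joint variant, the limit is $\bar\nu_{K-1}\otimes\delta_1$.*

*Moreover, the Busemann coordinates along HoroPCA's first ideal point lie in an interval of bounded length, except for one that is smaller by $(2+o_P(1))r$.*

Each new component appends a coordinate to $s_i$. For finite $\kappa$, Theorem 3.2 therefore gives a root and a nested sequence of clusterings. For $K=2$, the same clusters appear under joint optimization, so they are not caused by the greedy order. The proof is in Appendix C.

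## 5 Related Work

**Null analysis of embeddings.** The closest precedent is the work of Buja, Logan, Reeds and Shepp [6]. Motivated by multidimensional scaling of equal dissimilarities, they maximize $\mathbb E|X-Y|$ under a second moment constraint. Their solutions are an interval, a disk and spheres, all without atoms. Damrich and Kobak [7] revisit this limit, and [8, 9] study null inputs for t-SNE. These methods place output points freely. HoroPCA is restricted to a nonlinear family of projections, and its null law is atomic and changes with scale.

The near-equidistance of high-dimensional noise is described in [5]. Bickel, Kur and Nadler [10] show that when $d/n\to\infty$, projections of Gaussian data can imitate any distribution. Lemma C.2 adapts their idea.

**Hyperbolic dimension reduction.** Degenerate projections are the height-preserving maps of Benjamini and Makarychev [3], and [1] notes that they arise as ideal points approach each other. Later work gives spectral alternatives to HoroPCA [19] and guarantees for random maps [20, 21]. We know of no earlier determination of HoroPCA's maximizers on null data.

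**Equilibrium measures.** Deducing discreteness from analyticity is Smith's argument [16]. The slicing proof of Proposition 3.3 follows Carrillo and Shu [14], who also use the sign of the bi-Laplacian to study supports [15]. The electrostatic description of Hermite zeros is due to Stieltjes [17, §6.7].

## 6 Conclusion

We showed that HoroPCA turns structureless high-dimensional data into a root and nested clusters. In this regime, such features in its output are not by themselves evidence of a hierarchy in the input.

Our results concern global maximizers and need $d\ge n$, or $d\gg n$ for noise. They do not cover the large, low-dimensional datasets in the experiments of [1]. Remaining problems include the regime $d\asymp n$, explicit values of $D_0(K)$, and a quantitative upper bound on the number of clusters.

## References

1. I. Chami, A. Gu, D. Nguyen, C. Ré. HoroPCA: Hyperbolic dimensionality reduction via horospherical projections. ICML, 2021.
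2. M. Nickel, D. Kiela. Poincaré embeddings for learning hierarchical representations. NeurIPS, 2017.
3. I. Benjamini, Y. Makarychev. Dimension reduction for hyperbolic space. Proc. AMS 137, 2009.
4. Y. Nagano, S. Yamaguchi, Y. Fujita, M. Koyama. A wrapped normal distribution on hyperbolic space for gradient-based learning. ICML, 2019.
5. P. Hall, J. S. Marron, A. Neeman. Geometric representation of high dimension, low sample size data. JRSS B 67, 2005.
6. A. Buja, B. F. Logan, J. A. Reeds, L. A. Shepp. Inequalities and positive-definite functions arising from a problem in multidimensional scaling. Ann. Statist. 22, 1994.
7. S. Damrich, D. Kobak. Stochastic non-metric MDS for noisy high-dimensional data. arXiv:2611.28985.
8. A. Auffinger, D. Fletcher. Equilibrium distributions for t-distributed stochastic neighbour embedding. arXiv:2304.03727.
9. R. Li, E. Mossel. Some theoretical limitations of t-SNE. arXiv:2604.13295.
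10. P. J. Bickel, G. Kur, B. Nadler. Projection pursuit in high dimensions. PNAS 115, 2018.
11. E. B. Saff, V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.
12. D. Chafaï, E. B. Saff, R. S. Womersley. On the solution of a Riesz equilibrium problem and integral identities for special functions. J. Math. Anal. Appl. 515, 2022.
13. D. Chafaï, E. B. Saff, R. S. Womersley. Threshold condensation to singular support for a Riesz equilibrium problem. Anal. Math. Phys. 13, 2023.
14. J. A. Carrillo, R. Shu. Global minimizers of a large class of anisotropic attractive-repulsive interaction energies in 2D. arXiv:2202.09237.
15. J. A. Carrillo, R. Shu. From radial symmetry to fractal behavior of aggregation equilibria for repulsive-attractive potentials. Calc. Var. PDE 62, 2023.
16. J. G. Smith. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. Inform. Control 18, 1971.
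17. G. Szegő. *Orthogonal Polynomials.* AMS, 4th ed., 1975.
18. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.
19. P. Tabaghi, M. Khanzadeh, Y. Wang, S. Mirarab. Principal component analysis in space forms. arXiv:2301.02750.
20. C. Deng, J. Gao, K. Lu, F. Luo, C. Xin. Locality sensitive hashing in hyperbolic space. arXiv:2603.19724.
21. J. Liu et al. RAP: Radial-angular random projection for hyperbolic representations. arXiv:2611.34298.

## Appendix A. The Null Energy: Proofs

We first prove uniqueness and discreteness. We then treat the cube, the number of atoms, the spheres and the logarithmic case.

### A.1 Uniqueness and Discreteness

Let $U_\nu(s)=\int f(\kappa|s-s'|^2)\,\nu(ds')$. By (2) and the identity
$$\log(1+z/\alpha^2)=\int_0^\infty(1-e^{-tz})e^{-t\alpha^2}\frac{dt}t,$$
$f$ is a positive mixture of the functions $1-e^{-tz}$. Gaussian kernels are strictly positive definite. Hence $\mathcal E_\kappa$ is strictly concave on laws with finite second moment, and
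$$\mathcal E_\kappa(\mu)\le\mathcal E_\kappa(\nu)+2\int U_\nu\,d(\mu-\nu),\quad\text{with equality only if }\mu=\nu.\tag{5}$$
The feasible sets in Definition 3.1 are convex and weakly compact. The energy is continuous on them because $f(z)=O(\log^2z)$ at infinity. So maximizers exist, are unique, and inherit the symmetries of their problems.

Suppose inductively that $\nu_{k-1}$ has finite support. Differentiating along segments shows that $\nu_k$ maximizes $\int U_{\nu_k}d\mu$ over its feasible set. The moment constraint is strictly feasible, so it has a Lagrange multiplier $\Lambda\ge0$. Over each atom $y$ of $\nu_{k-1}$,
$$\nu_k\text{ is carried by the global maximizers of }\ t\mapsto U_{\nu_k}(y,t)-\Lambda t^2.\tag{6}$$
Since $U_{\nu_k}(y,\cdot)$ is unbounded, $\Lambda>0$ and the constraint is tight.

By (2), the function in (6) is holomorphic for $|\operatorname{Im}t|<\kappa^{-1/2}$. It tends to $-\infty$ along the real axis, so it has finitely many maximizers. This proves part 1 of Theorem 3.2. The same argument for the radial function $U_{\bar\nu_k}(s)-\Lambda|s|^2$ proves the first sentence of part 4.

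### A.2 The Cube

Let $\chi_k$ be uniform on $\{\pm1\}^k$. For $y\in\{\pm1\}^{k-1}$, formula (2) gives $U_{\chi_k}(y,t)=\psi_k(\kappa t^2)$, where
$$\psi_k(z)=\mathbb E_b\int\big[\phi(z)-\log\alpha^2\big]\,\omega(d\alpha),\qquad\phi(z)=\tfrac12\log(Y^2+B^2).$$
Here $b\sim4\kappa\operatorname{Bin}(k-1,\frac12)$, $Y=z+\alpha^2+b-\kappa$ and $B=2\sqrt{\kappa(\alpha^2+b)}$. Also $\psi_k'(\kappa)=\mathbb E_bf'(b+4\kappa)\ge f'(4k\kappa)$. Define the gap below the tangent line at $\kappa$:
$$g_k(z)=\psi_k(\kappa)+\psi_k'(\kappa)(z-\kappa)-\psi_k(z),\qquad z\ge0.$$
By (5), if $\nu_{k-1}=\chi_{k-1}$ and $g_k\ge0$, then $\nu_k=\chi_k$. By (6), $\nu_1=\chi_1$ forces $g_1\ge0$. Part 2 thus follows from the next lemma.

**Lemma A.1.** *The number $\kappa_*$ is well defined and lies in $(1,5/4)$. If $\kappa\le\kappa_*$, then $g_k\ge0$ for all $k$. If $\kappa>\kappa_*$, then $g_1$ takes a negative value. Finally, $g_k(z)/(z-\kappa)^2$ extends to a continuous positive function of $(z,\kappa)\in[0,\infty)\times[0,1]$.*

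*Proof. The value at zero.* We have
$$g_1(0)=\tfrac12f(4\kappa)-\kappa f'(4\kappa)-f(\kappa)=\gamma(\kappa).$$
Substituting (2) and differentiating the integrand in $x=\kappa/\alpha^2$ gives
$$\frac{\gamma(\kappa)}{\kappa^2}=\int\!\!\int_0^1t\,R\Big(\frac{t\kappa}{\alpha^2}\Big)dt\,\frac{\omega(d\alpha)}{\alpha^4},\qquad R(x)=\frac{1-8x}{(1+4x)^2(1+x)}.$$
The derivative $R'$ has the sign of $64x^2+20x-17$, which is negative on $[0,3/8]$. So $\gamma(\kappa)/\kappa^2$ is strictly decreasing on $(0,3/2]$. Since $\gamma(1)=0.0041\ldots$ and $\gamma(5/4)=-0.0027\ldots$, the claim about $\kappa_*$ follows.

*Above the threshold.* For $\kappa_*<\kappa\le3/2$ we have $g_1(0)<0$. For $\kappa\ge3/2$, direct differentiation gives
$$4\kappa\,\psi_1''(\kappa)=\frac{2+3\kappa}{(1+\kappa)^{3/2}}\left[\frac{(2+\kappa)\sqrt{1+\kappa}}{2+3\kappa}-\frac{\operatorname{arsinh}\sqrt\kappa}{\sqrt\kappa}\right].$$
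The first term in brackets increases when $3\kappa^2>4$, and the second decreases. At $3/2$ they equal $0.851\ldots$ and $0.842\ldots$. Thus $\psi_1''(\kappa)>0$, and $g_1$ takes negative values near $\kappa$.

*Below the threshold.* Let $0<\kappa\le\kappa_*$. We have $\phi''=(B^2-Y^2)/(Y^2+B^2)^2$. If $b\ge4\kappa$, then $\alpha^2+b\ge7\kappa>(1+\sqrt2)^2\kappa$, so $Y>B$ and $\phi$ is concave. Hence $g_k\ge2^{1-k}g_1$.

For $b=0$, put $y=Y/B$. Then $\phi''+2\sqrt\kappa\,\phi'''$ has the sign of
$$1-y^4+\tfrac2\alpha\,y(y^2-3).$$
This is negative for $y\ge1$, because $2/\alpha\le1$. If $y<1$, then $\alpha<(1+\sqrt2)\sqrt\kappa<3$ and $y\ge(4-\kappa)/(4\sqrt\kappa)>0.6$. These bounds give $\frac2\alpha y(3-y^2)>1$, so the expression is again negative.

Therefore $e^{z/(2\sqrt\kappa)}\psi_1''(z)$ is strictly decreasing. If $\psi_1''(\kappa)\ge0$, then $g_1$ would be strictly concave on $[0,\kappa]$ with a double zero at $\kappa$, contradicting $g_1(0)\ge0$. So $g_1''(\kappa)>0$, and for some $z_1\in[0,\kappa)$ the function $g_1$ is concave on $[0,z_1]$ and strictly convex afterwards. It follows that $g_1\ge0$. If $\kappa<\kappa_*$, its only zero is $\kappa$.

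For the last claim, it remains to note that $\psi_k''$ is jointly continuous in $(z,\kappa)$ and equals $f''<0$ at $\kappa=0$. ∎

### A.3 Counting Clusters

Let $\nu$ be $\nu_1$ dilated by $\sqrt\kappa$. Put $F(u)=f(u^2)$ and $U=F*\nu$. By (6), there is $\lambda$ such that $U'(u)=2\lambda u$ and $U''(u)\le2\lambda$ at every atom. Since $uF'(u)\le8\operatorname{arsinh}(|u|/2)$, Jensen's inequality gives
$$2\lambda\kappa=\tfrac12\iint(u-u')F'(u-u')\,d\nu\,d\nu\le4\operatorname{arsinh}\sqrt\kappa.$$
By (2), $F''(u)=\int_0^\infty J(\xi)\cos(u\xi)\,d\xi$ with $J(\xi)=2\xi\int e^{-\alpha\xi}\omega(d\alpha)$. Hence
$$\int_0^\infty J|\hat\nu|^2d\xi=\int U''d\nu\le\frac{C\log\kappa}\kappa .$$
Using $\omega(d\alpha)\ge4\,d\alpha/\alpha$, we get $J(\xi)\ge c\,\xi\log(e/\xi)$ for $\xi\le1$ and $J(\xi)\ge e^{-3\xi}$ for $\xi\ge1$. Set $M=\frac18\log\kappa$. Then $J\ge c\kappa^{-1/2}\log\kappa$ on $[\kappa^{-1/2},M]$. As $|\hat\nu|\le1$, this gives $\int_0^M|\hat\nu|^2\le C\kappa^{-1/2}$.

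If $\nu$ has $N$ atoms of masses $m_j$, positivity of the Fejér kernel yields
$$\frac1N\le\sum_jm_j^2\le\frac2M\int_0^M\Big(1-\frac\xi M\Big)|\hat\nu|^2d\xi\le\frac C{\sqrt\kappa\log\kappa}.$$
This proves part 3.

### A.4 Spheres

In $\mathbb R^k$, for $c>0$ and $y=|s|^2/(c+|s|^2)$,
$$(c+|s|^2)^2\,\Delta^2\log(c+|s|^2)=-96y^2+32(k+2)y-4k(k+2).$$
The discriminant is $512(k+2)(4-k)$, so this is nonpositive for $k\ge4$.

Let $\sigma$ be uniform on the sphere of radius $\sqrt k$, and write $U_\sigma(s)=\psi(z)$ with $z=|s|^2$. By (2),
$$0\ge\Delta^2U_\sigma=16z^{1-k/2}\big(z^{1+k/2}\psi''\big)''.$$
The function $z^{1+k/2}\psi''$ and its derivative vanish at $0$, so $\psi''\le0$. Being concave and unbounded above, $\psi$ is increasing. Thus $\int U_\sigma d\mu\le\psi(k)$ for every feasible $\mu$, and (5) gives $\bar\nu_k=\sigma$. This completes the proof of Theorem 3.2. ∎

### A.5 Proof of Proposition 3.3

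We use the classical fact that the semicircle law $\varsigma$ is the unique maximizer of $\mathcal E_\infty$ among laws on $\mathbb R$ with second moment at most $1$ [11].

Suppose $\int|s|^2d\mu\le k$. For a uniform unit vector $\theta$, let $\mu_\theta$ be the law of $s\cdot\theta$ and $m_\theta$ its second moment. Since $\log|s|^2=c_k+\mathbb E_\theta\log(s\cdot\theta)^2$,
$$\mathcal E_\infty(\mu)=c_k+\mathbb E_\theta\,\mathcal E_\infty(\mu_\theta)\le c_k+\mathcal E_\infty(\varsigma)+\mathbb E_\theta\log m_\theta\le c_k+\mathcal E_\infty(\varsigma).$$
Equality holds exactly when $\mu_\theta=\varsigma$ for almost every $\theta$. By Cramér–Wold, this characterizes the stated law. That law is inductively feasible for the sequential problem, so it also equals $\nu_k$. ∎

## Appendix B. Equidistant Points: Proofs

We first find the root. Each later step is then a choice between the two coordinates in (4).

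### B.1 Proof of Theorem 4.1

Enlarge the dimension if necessary and write $x_i=(\cosh r,\sinh r\,e_i)$, where $\sinh^2r=T$. Put $\tau=\tanh r$. The first ideal point $(1,w)$ maximizes $\sum_i(y_i-\bar y)^2$ over unit vectors $w$, where $y_i=-\log(1-\tau w_i)$. All limits below are as $D\to\infty$, uniformly in $n$.

The choice $w=e_0$ gives at least $\frac12\log^2(1-\tau)\to\infty$. For any $w$, at most one coordinate exceeds $1/\sqrt2$, and the others satisfy $|y_i|\le2|w_i|$. After relabeling, a maximizer therefore has $y_0\to\infty$ and $w_0\to1$. Consequently $\max_{i\ge1}|w_i|\to0$ and $|\bar y|\le y_0/2$.

The Lagrange equations are
$$(y_i-\bar y)\,\tau e^{y_i}=\Lambda w_i .$$
Taking $i=0$ gives $\Lambda\ge\tau y_0e^{y_0}/2$. With $\bar y$ frozen, the left side is a function of $w_i$ whose derivative on $[-\frac12,\frac12]$ is $O(y_0)$. For large $D$ the equation has at most one solution in that interval, so $w_1=\dots=w_n$.

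For such $w$, the objective is $\frac n{n+1}(y_0-y_1)^2$. Let $c$ be the normalized sum of $x_1,\dots,x_n$. By linearity of $\ell$, the number $y_0-y_1$ is a constant plus the difference of the Busemann coordinates of $c$ and $x_0$. It is uniquely maximized at the endpoint of the ray from $c$ through $x_0$. That point satisfies $w_1=\dots=w_n$ and lies in the span of the data, so enlarging the dimension was harmless.

Send it to infinity and put the leaves at height $1$. Then $c$, and hence $x_0$, lies above the centroid of the $u_i$. By (1), the simplex has side $\sqrt{2T}$, so $|u_i|^2=T-T/n$, and
$$H^2-2(T+1)H+1+|u_i|^2=0.$$
This quadratic is negative at $1$, and $H=e^{y_0-y_1}>1$. So $H$ is the larger root, and $H\ge T$. ∎

### B.2 Proof of Theorem 4.2

Write $\mathbb E$ for the average over leaves. The simplex satisfies $\mathbb Eu_i=0$ and $\mathbb E(u_i\cdot v)^2\le\kappa|v|^2$.

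Let $1\le k<K$. Suppose inductively that $W_k$ is degenerate and $(u_i)_V=\sqrt\kappa\,y_i$, with the $y_i$ equidistributed on $\{\pm1\}^{k-1}$. Choose signs $\varepsilon_i$ that are balanced on each current group. Then $v=\sum_i\varepsilon_iu_i/\sqrt{nT}$ is a unit vector orthogonal to $V$, and $u_i\cdot v=\sqrt\kappa\,\varepsilon_i$. We show that these *balanced splits* are the only optimal extensions.

**An upper bound.** For any extension, shift the new coordinate so that its values $t_i$ at the leaves have mean zero. Let $-\delta$ be its value at the root, let $q=\mathbb Et_i^2$, and let $\mu$ be the empirical law of $(y_i,t_i/\sqrt\kappa)$. The objective, summed over ordered pairs, is
$$n^2\mathcal E_\kappa(\mu)+2n\,\mathbb E\,\Phi\big((t_i+\delta)^2\big),\qquad\Phi(z)=f\Big(\frac{(k-1)\kappa+z+(H-1)^2}H\Big).$$
Let $2n^2G$ be its excess over the value of a balanced split. Put $\lambda=\psi_k'(\kappa)\ge f'(4K)$ and $\eta=\Phi'(\kappa)\le1/T$. By (5) and concavity of $\Phi$,
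$$G\le\Big(\lambda+\frac\eta n\Big)(q-\kappa)-\mathbb E\,g_k(t_i^2)+\frac{\eta\,\delta^2}n,\tag{7}$$
with strict inequality unless $\mu=\chi_k$.

For a degenerate extension, $\delta=0$ and $q\le\kappa$. Lemma A.1 then gives $G<0$ unless $\mu=\chi_k$.

**Non-degenerate extensions.** Now let $\rho_i=|(u_i)_{V^\perp}-a|$, so that $t_i=\rho_i-\bar\rho$ and $\delta=\bar\rho-|a|$. The triangle inequality gives $t_i^2\le2T$. Also
$$\rho_i^2=|a|^2+T-k\kappa-2a\cdot u_i,$$
so $\operatorname{Var}(\rho^2)\le4\kappa|a|^2$. Hence
$$q\le\mathbb E\big(\rho_i-\sqrt{\mathbb E\rho^2}\big)^2\le\operatorname{Var}(\rho^2)/\mathbb E\rho^2\le4.$$
For large $D$ we may therefore define
$$Q=\bar\rho^2-|a|^2=T-k\kappa-q\in[T-K-4,\,T],\qquad\theta=Q/\bar\rho^2\in(0,1].$$

Put $S=\mathbb E(t_i^2-\kappa)^2$. Taking standard deviations in $2\bar\rho\,t_i=\rho_i^2-\bar\rho^2-t_i^2$ gives $2\bar\rho\sqrt q\le2\sqrt\kappa\,|a|+\sqrt S$. Equivalently,
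$$\sqrt q\le\sqrt{1-\theta}\,\sqrt\kappa+\sqrt{3\theta/4}\,\sqrt{S/(3Q)}.$$
By Cauchy–Schwarz, $q\le\kappa-\theta\kappa/4+S/(3Q)$. Moreover $\delta=Q/(\bar\rho+|a|)$, so $\delta^2\le Q\theta\le n\kappa\theta$. Substituting in (7),
$$G\le\mathbb E\Big[\frac{\lambda+\eta}{3Q}(t_i^2-\kappa)^2-g_k(t_i^2)\Big]-\Big(\frac\lambda4-\eta\Big)\theta\kappa.\tag{8}$$

Since $\psi_k(z)=O_K(\log^2z)$, there is $M=M(K)\ge1$ such that $g_k(z)\ge0.9\lambda z$ for $z\ge M$. We check that the bracket in (8) is nonpositive at each $z=t_i^2$ once $D$ is large in terms of $K$.

- If $M\le z\le2T$, its first term is at most $(\lambda+\eta)\frac{2T}{3Q}z\le0.9\lambda z$.
- If $z\le M$, Lemma A.1 and compactness give $g_k(z)\ge c_K(z-\kappa)^2$ uniformly in $\kappa\le1$, while $(\lambda+\eta)/(3Q)\to0$.

Finally, $\eta<\lambda/4$ for large $D$. Hence $G<0$, which completes the induction. ∎

### B.3 Proof of Theorem 4.3

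Divide the $u_i$ by $\sqrt T$. The centered vectors $t\in\mathbb R^n$ arising from (4) then form a compact, permutation-invariant set $\mathcal T$ that does not depend on $D$. It contains all centered unit vectors.

As $T\to\infty$, the increasing functions $(f(Tz)-\log^2T)/(2\log T)$ converge to $\log z$, locally uniformly on $(0,\infty)$. The root's contribution to the objective varies by at most $2nT/H\le2n$. So every limit point of maximizers maximizes $\Psi(t)=\sum_{i<j}\log|t_i-t_j|$ on $\mathcal T$.

Let $\zeta\in\mathcal T$ be the increasing unit vector of scaled Hermite zeros. Stieltjes' relation [17, §6.7] says that $\nabla\Psi(\zeta)=\binom n2\zeta$. The function $\Psi$ is strictly concave on centered increasing vectors, so for these
$$\Psi(t)\le\Psi(\zeta)+\tbinom n2(t\cdot\zeta-1),$$
with equality only at $\zeta$. It remains to prove $t\cdot\zeta\le1$ on $\mathcal T$.

Pair each $i\le n/2$ with $i'=n+1-i$. The vectors $b_i=(u_i-u_{i'})/\sqrt2$ are orthonormal, and are orthogonal to every midpoint $m_j=(u_j+u_{j'})/2$. For $\rho_i=|u_i-a|$,
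$$|\rho_i-\rho_{i'}|=\frac{2\sqrt2\,|a\cdot b_i|}{\rho_i+\rho_{i'}},\qquad\rho_i+\rho_{i'}\ge2|a-m_i|\ge2\Big(\sum_j(a\cdot b_j)^2\Big)^{1/2}.$$
Hence $\sum_{i\le n/2}(t_i-t_{i'})^2\le2$. For linear coordinates, the same bound is Bessel's inequality. Since $\zeta_{i'}=-\zeta_i$ and $\sum_{i\le n/2}\zeta_i^2=\frac12$, Cauchy–Schwarz gives $t\cdot\zeta\le1$. ∎

## Appendix C. Gaussian Noise: Asymptotic Analysis

We bound the objective of every projection by the null energy, and then construct projections that attain the bound.

Put $\xi_i=\mathbf x_i/\sqrt T$. The singular values of the Gaussian matrix $(g_i)$ are $\sqrt d+O_P(\sqrt n)$ [18]. Also $\max_i\big||g_i|/\sqrt d-1\big|=O_P(\sqrt{\log n/d})=o_P(1/r)$. Consequently, in probability,
$$\big\|(\xi_i\cdot\xi_j)_{ij}-I\big\|_{\rm op}\to0,\qquad r^{-2}\sum_i(|\xi_i|-1)^2=O_P(n/d)\to0.\tag{9}$$
It suffices to treat deterministic sequences for which both quantities tend to zero.

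Given $W$, choose an orthonormal basis of $V$, adapted to the flag if there is one. Dilating (3) by $\sqrt T$ gives the form in Theorem 4.4, with
$$s_i=\sqrt n\,(\xi_i)_V,\qquad\frac2{h_i}=l_i+\sqrt{l_i^2-(1-|w|^2)\big(T^{-1}+|(\xi_i)_V|^2\big)},$$
where $l_i=\sqrt{T^{-1}+|\xi_i|^2}-w\cdot\xi_i$.

Let $d_{ij}$ be the projected distance of a uniformly random pair of distinct indices. Set $Z=d_{ij}^2$ if $\kappa<\infty$. If $\kappa=\infty$, set $L=\log\kappa_n$ and $Z=(d_{ij}^2-L^2)/(2L)$. In both cases, HoroPCA maximizes $\mathbb EZ$.

### C.1 Upper Bound

**Lemma C.1.** *For any sequence $W\in\mathcal W_{k+1}$, the empirical law of the $h_i$ tends to $\delta_1$, and each coordinate of the $s_i$ has mean square at most $1+o(1)$. If the empirical law of the $s_i$ tends to $\mu$, then $\limsup\mathbb EZ\le\mathcal E_\kappa(\mu)$. If also $\mathcal E_\kappa(\mu)$ is finite, then $\mathbb EZ\to\mathcal E_\kappa(\mu)$ exactly when the negative parts $Z^-$ are uniformly integrable.*

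*Proof.* By (9), $\sum_i(\xi_i\cdot v)^2\le(1+o(1))|v|^2$ for all $v$. This gives the moment bound. It also shows that only $O(\epsilon^{-2})$ indices have $|w\cdot\xi_i|>\epsilon$ or $|(\xi_i)_V|>\epsilon$. All other indices have $h_i=1+O(\epsilon)+o(1)$.

By (1),
$$d_{ij}^2=f\Big(\frac{\kappa_n|h_is_i-h_js_j|^2+(h_i-h_j)^2}{h_ih_j}\Big).$$
The bounds on $\sqrt f$ in Section 2.1 now show that $Z$ converges in law, in $[-\infty,\infty)$, to the integrand of $\mathcal E_\kappa(\mu)$.

Take $\epsilon=1/10$, and call the $O(1)$ indices excluded above *exceptional*. The other indices satisfy $0.9\le h_i\le1.12$ for large $n$. For pairs of them, $Z^+\le C\log^2(2+|s_i|^2+|s_j|^2)$, which is bounded in $L^2$.

Pairs with an exceptional index have probability $O(1/n)$. Non-expansion gives $d_{ij}\le\log T+O(1)$, so $Z^+=O(\log^2n)$. Also $Z^-\le L/2=o(n)$ when $\kappa=\infty$, and $Z^-=0$ otherwise. These pairs therefore contribute $o(1)$ in $L^1$. Thus $Z^+$ is uniformly integrable, and the remaining claims follow from convergence in law. ∎

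### C.2 Attaining the Bound

**Lemma C.2.** *Let $W\in\mathcal W_k$ be a sequence for which the empirical law of the $s_i$ tends to $\mu$. Let $\nu$ be a compactly supported law on $\mathbb R^k$ whose first $k-1$ coordinates have law $\mu$. Suppose that $\nu$ is symmetric in its last coordinate, which has second moment $1$. Then $W$ has one-dimensional extensions whose empirical laws tend to $\nu$. If $\kappa=\infty$, $k=1$ and $\nu$ has a bounded density, they can be chosen with $Z^-$ uniformly integrable.*

*Proof.* Couple a uniform index $i$ with $(s,t)\sim\nu$ so that $|s_i-s|\to0$ in probability, and so that $t$ is independent of $i$ given $s$. Draw independent $t_i$ from the conditional laws of $t$ given $i$. They are bounded and centered. By the law of large numbers, the empirical law of $(s_i,t_i)$ tends to $\nu$ in probability.

Let $(\xi_i^*)$ be the basis dual to $(\xi_i)$ in their span, and put $v_0=n^{-1/2}\sum_it_i\xi_i^*$. Then $\sqrt n\,v_0\cdot\xi_i=t_i$. By (9), $|v_0|\to1$ in probability, and $v_0\cdot e$ has second moment $O(1/n)$ for each unit vector $e$.

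Let $v_1$ be the component of $v_0$ orthogonal to $V$ and $w$, and let $v=v_1/|v_1|$. Then $|v-v_0|\to0$ in probability. By (9), the new coordinate of $W\oplus\mathbb Rv$ differs from $t_i$ by $o(1)$ in mean square. This proves the first claim.

If $k=1$, the extension is degenerate, so $h_i=1/l_i$ does not depend on $t$. For distinct non-exceptional $i,j$, the quantity
$$X_{ij}=|v_1|(h_is_i-h_js_j)=\sqrt n\,v_1\cdot(h_i\xi_i-h_j\xi_j)$$
is linear in $(t_1,\dots,t_n)$. For large $n$, the coefficient of $t_i$ is
$$h_i-(\xi_i^*\cdot w)\,\big(w\cdot(h_i\xi_i-h_j\xi_j)\big)\ge\tfrac12 .$$
So $X_{ij}$ has a uniformly bounded density, and $\log^-|X_{ij}|$ has a bounded second moment.

When $|v_1|\le2$, we have $Z\ge d_{ij}-L\ge\log X_{ij}^2-O(1)$. By Markov's inequality, we can therefore also require the average of $(Z^-)^2$ over non-exceptional pairs to stay bounded. Exceptional pairs are negligible, as in Lemma C.1. ∎

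### C.3 Proof of Theorem 4.4

Suppose inductively that the empirical laws for $W_k$ tend to $\nu_{k-1}$, with $Z^-$ uniformly integrable if $k\ge2$. By Theorem 3.2 or Proposition 3.3, Lemma C.2 applies with $\nu=\nu_k$.

For the extensions it provides, $Z^-$ is uniformly integrable. This is trivial if $\kappa<\infty$. If $\kappa=\infty$, it is part of that lemma for $k=1$, and follows from monotonicity in $W$ for $k\ge2$. By Lemma C.1, these extensions have $\mathbb EZ\to\mathcal E_\kappa(\nu_k)$.

Let $\mu$ be a subsequential limit of the empirical laws for the optimal extension $W_{k+1}$. It is feasible in Definition 3.1, and along that subsequence
$$\mathcal E_\kappa(\mu)\ge\limsup\mathbb EZ\ge\liminf\mathbb EZ\ge\mathcal E_\kappa(\nu_k).$$
Uniqueness gives $\mu=\nu_k$. Then $\mathbb EZ\to\mathcal E_\kappa(\nu_k)$, so $Z^-$ is uniformly integrable by Lemma C.1. This completes the induction.

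For the joint variant, build a competitor by applying Lemma C.2 to the successive marginals of $\bar\nu_{K-1}$. The same comparison identifies the limit.

It remains to find the root. For any unit vector $w$, (9) shows that at most one index has $|w\cdot\xi_i|>3/4$. The other indices satisfy $1/5\le l_i\le2$ and, by (9), $\sum\log^2l_i=o(r^2)$. Every index satisfies $1/(3T)\le l_i\le3$. The choice $w=\xi_1/|\xi_1|$ gives $\log l_1=-(2+o(1))r$. A maximizer of the variance of $\log l_i$ must therefore also have exactly one index with $\log l_i=-(2+o(1))r$. ∎
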